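# A Short Energy Proof for the Length of the Primal-Dual Path in Moreau-Yosida-based Path-following

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Yosida approximation of a linear-quadratic model problem is considered: distributed control of the Poisson equation with homogeneous Dirichlet data, no control constraints, and a strictly positive $C^2$ upper bound on the state. The $L^2$-error of the control is shown to be $O(\gamma^{-1/3})$ in one space dimension and $O(\gamma^{-1/4})$ in all higher dimensions, where $\gamma$ is the penalty parameter. This contains the estimate of Hintermüller, Schiela, and Wollner for this problem, removes its Hölder hypothesis, and improves its explicit rates in two and three dimensions. The proof consists of testing the optimality system. It needs neither elliptic regularity theory nor measure-valued multipliers.

**Key words.** Moreau-Yosida regularization, pointwise state constraints, path-following, regularization error, energy identity

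**AMS subject classifications.** 49M30, 49J20, 49K20

## 1. Introduction

Path-following methods of Moreau-Yosida type replace a pointwise state constraint by a quadratic penalty and let the penalty parameter tend to infinity. Hintermüller, Schiela, and Wollner [13] estimated the distance between the resulting primal-dual path and its end point. The aim of this note is to prove their main theorem, in a stronger form, by an elementary argument.

The proof in [13] passes through the maximum norm of the constraint violation. It combines an $L^1$-bound, the differentiability of the value functional, and an interpolation inequality between $L^1$ and Hölder spaces. The explicit rates further require regularity theory for equations with measure data, $W^{3,q}$-estimates, and Sobolev embeddings. The shortest variant known to us replaces the value functional by the error inequality of Hintermüller and Hinze [12]; see also [13, Section 2.5]. That variant uses the measure-valued multiplier, and it still needs the interpolation inequality and the regularity theory. Here we estimate the *gradient* of the violation instead. A single identity shows both that this gradient is small and that the approximate multipliers are bounded in $H^{-1}$. Pairing the two bounds gives the rate.

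Several ingredients have precedents.

- The $L^1$-bound is standard, and we prove it as in [13, Lemma 2.1].
- Our error inequality is a two-parameter form of the one in [12]. Comparing two parameters is the classical way of proving convergence of Yosida approximations [2].
- Testing with the penalty term is a classical device for variational inequalities [3].
- The $H^{-1}$-regularity of the multiplier of the limit problem was shown by Casas, Mateos, and Vexler [4]. It also follows from Frehse's theory of fourth order obstacle problems [9]; see [1]. Christof and Vexler [6] obtained related parabolic results without restrictions on the dimension.
- Multiplier regularity is converted into penalty error estimates for contact problems in [5], and a penalty method for a fourth order variational inequality is studied in [14]. We have not been able to consult [14], and we claim no priority for the energy identity as such.

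Our contribution is the observation that this identity gives the theorem of [13] directly, and with better exponents.

To state the problem, let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain. Let $\alpha>0$, $y_d\in L^2(\Omega)$, and $\psi\in C^2(\overline\Omega)$ with $\psi\ge\psi_0$ for a constant $\psi_0>0$. These assumptions hold throughout. They include the setting of [13], where in addition $d\le3$ and both $\partial\Omega$ and $\psi$ are smooth. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The letter $c$ denotes constants that depend only on $\Omega$, $\alpha$, $y_d$, and $\psi$.

Let $Su\in H_0^1(\Omega)$ be the weak solution of $-\Delta y=u$. The operator $S$ is bounded and self-adjoint on $L^2(\Omega)$. The model problem is

$$
\text{minimize}\quad J(u):=\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }u\in L^2(\Omega)\quad\text{subject to } Su\le\psi\ \text{ a.e.},
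\tag{1.1}
$$

and its Moreau-Yosida approximation with parameter $\gamma>0$ is

$$
\text{minimize}\quad J^\gamma(u):=J(u)+\frac\gamma2\|\max(Su-\psi,0)\|^2\quad\text{over }u\in L^2(\Omega).
\tag{1.2}
$$

Both functionals are continuous and strongly convex. The feasible set of (1.1) is closed, convex, and contains $0$. Hence there are unique solutions $u_*$ and $u_\gamma$. We set

$$
y_\gamma:=Su_\gamma,\qquad y_\gamma^+:=\max(y_\gamma-\psi,0),\qquad m_\gamma:=\gamma y_\gamma^+ .
$$

The derivative of $J^\gamma$ vanishes at $u_\gamma$, that is,

$$
\alpha u_\gamma=S(y_d-y_\gamma-m_\gamma).
\tag{1.3}
$$

Thus $u_\gamma\in H_0^1(\Omega)$, and for all $v\in H_0^1(\Omega)$ we have

$$
(\nabla y_\gamma,\nabla v)=(u_\gamma,v),
\tag{1.4}
$$

$$
\alpha(\nabla u_\gamma,\nabla v)+(m_\gamma,v)=(y_d-y_\gamma,v).
\tag{1.5}
$$

Besides Poincaré's inequality we use the truncation rule [10, Lemma 7.6]: if $w\in H^1(\Omega)$, then $\max(w,0)\in H^1(\Omega)$, with gradient $\nabla w$ on $\{w>0\}$ and $0$ elsewhere. Together with $0\le y_\gamma^+\le|y_\gamma|\in H_0^1(\Omega)$, it gives

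$$
y_\gamma^+\in H_0^1(\Omega),\qquad \nabla(y_\gamma-\psi)\cdot\nabla y_\gamma^+=|\nabla y_\gamma^+|^2\quad\text{a.e.}
\tag{1.6}
$$

## 2. Analysis of the primal-dual path

We bound the constraint violation first in $L^1$ and then in $H^1$. A comparison of two points on the path then completes the proof of the main theorem. Section 2.4 adds two further estimates, on which that proof does not depend.

### 2.1. A bound for the constraint violation in $L^1$

**Lemma 2.1.** *For all $\gamma>0$ one has $\|u_\gamma\|+\|y_\gamma\|+\|m_\gamma\|_{L^1}\le c$.*

*Proof.* Take $v=y_\gamma$ in (1.5) and $v=u_\gamma$ in (1.4). This gives

$$
\alpha\|u_\gamma\|^2+\|y_\gamma\|^2+(m_\gamma,y_\gamma)=(y_d,y_\gamma)\le\tfrac12\|y_d\|^2+\tfrac12\|y_\gamma\|^2 .
$$

Since $m_\gamma\ge0$, and $y_\gamma>\psi_0$ wherever $m_\gamma>0$, we have $(m_\gamma,y_\gamma)\ge\psi_0\|m_\gamma\|_{L^1}$. ∎

### 2.2. A bound for the constraint violation in $H^1$

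The main step is to test the adjoint equation with the control and the state equation with the approximate multiplier.

**Lemma 2.2.** *For all $\gamma>0$ one has*

$$
\alpha\|\nabla u_\gamma\|^2+\gamma\|\nabla y_\gamma^+\|^2=(y_d-y_\gamma,u_\gamma)+(m_\gamma,\Delta\psi)\le c .
\tag{2.1}
$$

*Proof.* By (1.6) we may take $v=m_\gamma$ in (1.4), and we obtain

$$
(u_\gamma,m_\gamma)=(\nabla(y_\gamma-\psi),\nabla m_\gamma)+(\nabla\psi,\nabla m_\gamma)=\gamma\|\nabla y_\gamma^+\|^2-(\Delta\psi,m_\gamma).
$$

Inserting this into (1.5) with $v=u_\gamma$ gives the identity. Its right-hand side is bounded by Lemma 2.1, because $\Delta\psi\in L^\infty(\Omega)$. ∎

### 2.3. The length of the path

From now on, let

$$
s:=\tfrac23\quad\text{if }d=1,\qquad s:=\tfrac12\quad\text{if }d\ge2 .
$$

**Theorem 2.3.** *Under the assumptions of Section 1, the solutions of (1.1) and (1.2) satisfy*

$$
\sqrt\alpha\,\|u_*-u_\gamma\|\le c\,\gamma^{-s/2}\qquad\text{for all }\gamma>0 .
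\tag{2.2}
$$

*Proof.* Let $\mu\ge\gamma$. Subtract the equations (1.5) for $\gamma$ and $\mu$, take $v=y_\gamma-y_\mu$, and use (1.4) with $v=u_\gamma-u_\mu$. The result is

$$
\alpha\|u_\gamma-u_\mu\|^2+\|y_\gamma-y_\mu\|^2=(m_\mu,y_\gamma-y_\mu)+(m_\gamma,y_\mu-y_\gamma).
$$

Wherever $m_\mu>0$ we have $y_\mu>\psi$, and therefore $y_\gamma-y_\mu\le y_\gamma^+$. The same holds with $\gamma$ and $\mu$ interchanged. Since $(m_\gamma,y_\mu^+)=\frac\gamma\mu(m_\mu,y_\gamma^+)$, it follows that

$$
\alpha\|u_\gamma-u_\mu\|^2\le2\,(m_\mu,y_\gamma^+).
\tag{2.3}
$$

Now take $v=y_\gamma^+$ in equation (1.5) for the parameter $\mu$. Poincaré's inequality and the two lemmas give

$$
(m_\mu,y_\gamma^+)=(y_d-y_\mu,y_\gamma^+)-\alpha(\nabla u_\mu,\nabla y_\gamma^+)\le c\,\|\nabla y_\gamma^+\|\le c\,\gamma^{-1/2}.
$$

If $d=1$, we integrate the derivative of $(y_\gamma^+)^{3/2}$ from an end point of $\Omega$. The Cauchy-Schwarz inequality and the two lemmas give

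$$
\|y_\gamma^+\|_{L^\infty}^{3/2}\le\tfrac32\,\|y_\gamma^+\|_{L^1}^{1/2}\,\|\nabla y_\gamma^+\|\le c\,\gamma^{-1},
\tag{2.4}
$$

so that $(m_\mu,y_\gamma^+)\le\|m_\mu\|_{L^1}\|y_\gamma^+\|_{L^\infty}\le c\gamma^{-2/3}$. Thus, in every dimension,

$$
(m_\mu,y_\gamma^+)\le c\,\gamma^{-s}.
\tag{2.5}
$$

By (2.3) and (2.5), the family $(u_\mu)$ is Cauchy in $L^2(\Omega)$ as $\mu\to\infty$. Its limit is feasible for (1.1), because $\|y_\mu^+\|_{L^1}\le c/\mu$. It is optimal, because $J(u_\mu)\le J^\mu(u_\mu)\le J^\mu(u_*)=J(u_*)$. Hence $u_\mu\to u_*$, and letting $\mu\to\infty$ in $\alpha\|u_\gamma-u_\mu\|^2\le c\gamma^{-s}$ proves (2.2). ∎

The main theorem of [13] follows by comparing exponents.

**Corollary 2.4** ([13, Theorem 2.9]). *For $0<\beta\le2$ and $\gamma>0$ one has*

$$
\sqrt\alpha\,\|u_*-u_\gamma\|\le c\,\gamma^{-\frac{\beta}{2(\beta+d)}} .
\tag{2.6}
$$

*Moreover, for every $\varepsilon>0$ and $\gamma\ge1$,*

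$$
\sqrt\alpha\,\|u_*-u_\gamma\|\le
\begin{cases}
c\,\gamma^{-1/3}, & d=1,\\
c\,\gamma^{-1/4+\varepsilon}, & d=2,\\
c\,\gamma^{-1/8+\varepsilon}, & d=3.
\end{cases}
\tag{2.7}
$$

*Proof.* We have $\frac{\beta}{\beta+d}\le\frac{2}{2+d}\le s$, so for $\gamma\ge1$ both claims follow from (2.2). For $\gamma<1$, (2.6) follows from the bound on $\|u_\gamma\|$ in Lemma 2.1. ∎

**Remark 2.5.** In [13], estimate (2.6) is proved under the hypothesis that $y_\gamma$ is uniformly bounded in the Hölder space $C^\beta$. No such hypothesis was used above. Theorem 2.3 also removes the $\varepsilon$ for $d=2$, and it replaces the exponent $1/8-\varepsilon$ by $1/4$ for $d=3$. The latter exceeds the exponent $1/5$ that (2.6) gives for $\beta=2$.

### 2.4. The value functional and the constraint violation in $L^\infty$

On the way to their theorem, the authors of [13] estimate two further quantities, which are of interest in their own right. We show that these worst case estimates can also be recovered. The first concerns the value functional $V(\gamma):=J^\gamma(u_\gamma)$.

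**Proposition 2.6.** *For all $\gamma>0$ one has $0\le J(u_*)-V(\gamma)\le c\gamma^{-s}$.*

*Proof.* Let $\mu\ge\gamma$. By (1.3), the gradient of $J$ at $u_\mu$ is $-Sm_\mu$. Convexity and (2.5) give

$$
J(u_\mu)-J(u_\gamma)\le(m_\mu,y_\gamma-y_\mu)\le(m_\mu,y_\gamma^+)\le c\,\gamma^{-s}.
$$

Let $\mu\to\infty$ and use $J(u_\gamma)\le V(\gamma)\le J(u_*)$. ∎

The second estimate contains [13, Corollary 2.6], by the same comparison of exponents as before. Its proof adapts the subharmonic auxiliary functions used for fourth order equations by Dunninger [8]; see also [7]. For this estimate only, we need two more textbook facts:

- If $\partial\Omega$ is of class $C^2$, then $S:L^2(\Omega)\to H^2(\Omega)$ is bounded [10, Theorem 8.12], and $H^2(\Omega)\hookrightarrow L^\infty(\Omega)$ for $d\le3$ [11].
- If $Q\in H_0^1(\Omega)$ and $\Delta Q\ge0$ in the sense of distributions, then $Q\le0$ [10, Theorem 8.1].

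**Proposition 2.7.** *Assume in addition that $d\le3$ and that $\partial\Omega$ is of class $C^2$. Then $\|y_\gamma^+\|_{L^\infty}\le c\gamma^{-s}$ for all $\gamma>0$.*

*Proof.* For $d=1$ this is (2.4). For $d=2,3$ put

$$
z:=\alpha^{-1}Sm_\gamma,\qquad g:=\alpha^{-1}S(y_d-y_\gamma)+\Delta\psi,\qquad G:=\|g\|_{L^\infty}.
$$

Lemma 2.1 and the first fact give $G\le c$. By (1.3) and (1.4),

$$
\Delta(y_\gamma-\psi)=z-g,\qquad \alpha\Delta z=-m_\gamma .
$$

Since $y_\gamma^+$ and $z$ belong to $H_0^1(\Omega)\cap L^\infty(\Omega)$, the function

$$
Q:=\gamma(y_\gamma^+)^2+\alpha(z-G)^2-\alpha G^2
$$

belongs to $H_0^1(\Omega)$, and $\frac12\nabla Q=m_\gamma\nabla(y_\gamma-\psi)+\alpha(z-G)\nabla z$. All factors in this expression lie in $H^1(\Omega)$. The product rule and (1.6) therefore yield

$$
\begin{aligned}
\tfrac12\Delta Q&=\gamma|\nabla y_\gamma^+|^2+m_\gamma(z-g)+\alpha|\nabla z|^2-(z-G)m_\gamma\\
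&=\gamma|\nabla y_\gamma^+|^2+\alpha|\nabla z|^2+m_\gamma(G-g)\ \ge\ 0 .
\end{aligned}
$$

By the second fact, $Q\le0$. Hence $\gamma(y_\gamma^+)^2\le\alpha G^2\le c$ almost everywhere. ∎

## 3. Conclusion

For the model problem (1.1), the worst case estimate of [13] on the length of the primal-dual path follows from the $L^1$-bound, the identity (2.1), and monotonicity. The resulting rates are $\gamma^{-1/3}$ for $d=1$ and $\gamma^{-1/4}$ for $d\ge2$, on any bounded domain. We do not claim that these rates for the control are optimal, and we have not treated the refined rates that [13, Section 2.6] derives under additional structural assumptions.

The proof uses the structure of the problem for which the theorem of [13] is stated: the control is unconstrained and acts on all of $\Omega$, and $\Delta\psi$ is bounded. For other problems, such as boundary control or constraints on the gradient of the state, the interpolation technique of [13] remains the more flexible tool.

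## References

[1] S. C. Brenner, *Finite element methods for elliptic distributed optimal control problems with pointwise state constraints*, arXiv:2008.08141, 2020.

[2] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] H. Brézis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[4] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[5] F. Chouly and P. Hild, *On convergence of the penalty method for unilateral contact problems*, arXiv:1204.4136, 2012.

[6] C. Christof and B. Vexler, *New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints*, ESAIM Control Optim. Calc. Var., 27 (2021), article no. 4.

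[7] C.-P. Danet, *Uniqueness, nonpositivity and bounds for solutions of elliptic problems via the maximum principle*, Bol. Asoc. Mat. Venez., 12 (2005), no. 1.

[8] D. R. Dunninger, *Maximum principles for solutions of some fourth-order elliptic equations*, J. Math. Anal. Appl., 37 (1972), pp. 655–658.

[9] J. Frehse, *Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung*, Abh. Math. Sem. Univ. Hamburg, 36 (1971), pp. 140–149.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] M. Hintermüller and M. Hinze, *Moreau-Yosida regularization in state constrained elliptic control problems: Error estimates and parameter adjustment*, SIAM J. Numer. Anal., 47 (2009), pp. 1666–1683.

[13] M. Hintermüller, A. Schiela, and W. Wollner, *The length of the primal-dual path in Moreau-Yosida-based path-following for state constrained optimal control*, Hamburger Beiträge zur Angewandten Mathematik, Nr. 2012-03, 2012. Journal version in SIAM J. Optim., 24 (2014), pp. 108–126. Statement numbers refer to the 2012 report.

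[14] R. Scholz, *Mixed finite element approximation of a fourth order variational inequality by the penalty method*, Numer. Funct. Anal. Optim., 9 (1987), pp. 233–247.
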